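# Two-Layer Models Identify Partially Observed Bilinear Systems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear dynamical systems let the input modulate the state transition, and they include switched and parameter-varying linear systems as special cases. When the state is hidden, the standard estimator regresses on a number of features that is exponential in the memory length. We show that this cost can be avoided for every uniformly stable system. From one trajectory of length $T$, driven by an input that is fixed in advance, we compute in polynomial time a bilinear model of no larger order whose $\mathcal H_2$ error is $\tilde O(T^{-1/2})$. The constant is polynomial in the dimensions and the stability parameters. No observability, controllability, or Hankel singular value condition is needed. The proof has three parts. First, splicing random pasts with random futures gives a weighted table in which a few rows and columns describe the whole system. Second, a two-layer linear model fitted to this table supplies latent coordinates. Third, a semidefinite program finds a state update in these coordinates whose errors are not amplified over time. We also show that the input design matters: with independent random signs as inputs, the same task is as hard as learning parity with noise.

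## 1 Introduction

Many sequential processes are linear in their state, but have a transition matrix that depends on the current input. Examples include switched circuits, gain-scheduled plants, and recurrent networks with input-dependent linear transitions. The basic model of this kind is the bilinear system, whose noise-free realization theory has been understood for fifty years [Isi73, Fli74].

Learning such a system from noisy outputs is much less well understood. With $p$ input channels, the dependence of the output on the last $L$ inputs involves about $(p+1)^L$ monomials. This growth is the familiar curse of dimensionality of bilinear and parameter-varying subspace methods [FDV99, VV02]. It reappears in the finite-sample analysis of Sattar et al. [SJFD25], and a recent survey works with the same feature vector [SJS+26]. If the system forgets at rate $\rho$, accuracy $\varepsilon$ calls for $L\approx\log(1/\varepsilon)/(1-\rho)$, and hence for roughly $\varepsilon^{-\log(p+1)/(1-\rho)}$ features. Yet the system has only polynomially many parameters. To our knowledge, it has remained open whether all stable bilinear systems can be identified from one trajectory with polynomial data and computation.

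We answer this question using an idea from recent work on linear systems. Sattar, Choi, Maynard-Zhang, Jedra, Fazel, and Dean [SCM+26] train a two-layer linear model to predict a window of the future from a window of the past, and show that its hidden layer estimates the state. For a bilinear system, the future is not a linear function of the past inputs, so we change what the model sees. Its input is the *name* of one of a few sampled pasts. Its target lists the responses to a few sampled futures that are played after that past. This map is linear and has rank at most the order of the system, so the hidden layer again provides latent coordinates. Our contributions are the following:

- We give a non-adaptive input design and a polynomial-time estimator built around a two-layer model (Section 3).
- We show that the estimator attains the rate $\tilde O(T^{-1/2})$ on every uniformly stable system, with polynomial constants and without conditioning assumptions (Sections 4.1–4.3).
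- We show that the learned state tracks the true state up to a linear map, and that the parameters are recovered when the system is minimal (Section 4.4).
- We prove that no polynomial-time method achieves this from independent binary inputs, unless parity with noise can be learned in polynomial time (Section 4.5).

Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Related Work

The closest work is [SJFD25], whose model and uniform stability condition we adopt. It estimates the Markov parameters up to length $L$ by least squares, with a trajectory length exponential in $L$. For switched systems with observed modes, Sarkar et al. [SRD19] estimate a Hankel-like matrix and apply balanced truncation. The exponent in their rate deteriorates with the number of modes and the memory. Rácz et al. [RPD25] give a single-trajectory bound for a Ho-Kalman type method, which relies on a Hankel submatrix of full rank. We do not assume that such a submatrix is known or well conditioned.

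From [SCM+26] we take the use of a past-to-future bottleneck as a state estimator, analyzed through the optimality of the fit. That work treats linear dynamics, and its latent recovery theorem requires the estimation error to lie below the smallest Hankel singular value. We measure state error through the observability Gramian, which makes that requirement unnecessary.

Bilinear systems are closely related to weighted automata. These can be learned from exact, adaptively chosen queries using tables indexed by prefixes and suffixes [Ang87, BBB+00]. Randomly sampled prefixes and suffixes, and convex fitting of the transitions, appear in [BQC12]. Error-tolerant query algorithms are known for low-rank sequence distributions [KKMZ23, LM25, GLS25]. In particular, [LM25, GLS25] avoid conditioning assumptions by working with small spanning sets and using convex programs to keep coefficients bounded. We borrow both principles. Those algorithms choose their queries adaptively and return models that vary with the position in the sequence. The new features here are a design fixed in advance, the optimal dependence $\varepsilon^{-2}$ under noise, and a time-invariant model of no larger order.

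Several of our tools are standard. These are barycentric spanners [AK08], determinant doubling [APS11], and matrix inequalities that enforce stability in subspace identification [LB03]. Our allocation of experiments resembles the hyperbolic cross of sparse-grid approximation [Smo63]. Encoding noisy parities in finite-state models goes back to [KMR+94, MR06]; we adapt it to a single trajectory of a time-invariant system with Gaussian noise.

## 3 Setting: Bilinear Dynamics and Model

We study the system

$$
x_{t+1}=A(u_t)x_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0, \tag{3.1}
$$

with hidden state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$, and output $y_t\in\mathbb R^m$. Here $A(u)=\sum_{k=0}^p\phi_k(u)A_k$ and $\phi(u)=(\phi_0(u),\dots,\phi_p(u)):=(1,u)$. Performance is measured under a known input law $\mu$, from which we can sample.

**Assumption 1.** The law $\mu$ has mean zero, identity covariance, and compact support $\mathcal U$. The vectors $w_t,v_t$ are centered, sub-Gaussian with variance proxy $1$, and independent of each other and of the inputs.

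**Assumption 2.** There are known $\kappa\ge1$ and $\rho\in(0,1)$ such that $\|A(u_k)\cdots A(u_1)\|\le\kappa\rho^k$ for all $k$ and all $u_1,\dots,u_k\in\mathcal U$. Moreover, $\|C\|\le1$ and $\|Bu\|\le1$ on $\mathcal U$.

The bounds equal to $1$ only fix the units. The order $n$ may be an upper bound, since a system can be padded with idle states. The error of a model $(\hat A_0,\dots,\hat A_p,\hat B,\hat C)$ is the distance between the two complete lists of Markov parameters,

$$
\mathcal E^2:=\sum_{j\ge0}\ \sum_{k_1,\dots,k_j=0}^p\big\|CA_{k_1}\cdots A_{k_j}B-\hat C\hat A_{k_1}\cdots\hat A_{k_j}\hat B\big\|_F^2. \tag{3.2}
$$

This is the squared $\mathcal H_2$ error. It equals the steady-state mean square difference between the two noise-free outputs under i.i.d. inputs from $\mu$.

**Remark 1.** Consider a switched system $x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}\nu_t$, where the experimenter chooses the mode $\theta$ and the control $\nu$. Suppose that under the test law $\nu$ is bounded, centered, and independent of $\theta$. This system has the form (3.1), with $u$ the centered and whitened version of $(e_\theta,e_\theta\otimes\nu)$. Affine parameter-varying systems are handled in the same way. We only ever apply inputs in $\mathcal U$, so the design below can be implemented in these cases.

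**Notation:** A *word* is a finite sequence $\omega=(\omega_1,\dots,\omega_k)$ in $\mathcal U$. We put $\Phi(\omega)=A(\omega_k)\cdots A(\omega_1)$, and write $x(\omega)$ for the noise-free state reached from zero. Concatenation satisfies

$$
x(\omega\omega')=\Phi(\omega')x(\omega)+x(\omega'). \tag{3.3}
$$

We write $x_\infty$ for the noise-free steady state under i.i.d. inputs. It has mean zero, and we denote its covariance by $\Sigma$. The observability Gramian is $Q=\sum_{k\ge0}\mathbb E_{\omega\sim\mu^k}[\Phi(\omega)^\top C^\top C\Phi(\omega)]$. For a random vector $\xi$, let $\|\xi\|_{L^2}^2=\mathbb E\|\xi\|^2$ and $\|\xi\|_Q^2=\mathbb E[\xi^\top Q\xi]$. These expectations are over fresh randomness, with the training data held fixed. Semicolons denote vertical stacking, and $\tilde O$ hides logarithmic factors.

### 3.1 Input Design

Fix an integer $N\ge1$ and a failure probability $\delta\in(0,1)$. Define

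$$
R=\frac{\kappa}{1-\rho},\qquad \eta=\frac R{\sqrt N},\qquad L=\left\lceil\frac{\log(4(p+1)R\sqrt N)}{1-\rho}\right\rceil,\qquad \ell=\log\frac{6(m+2p+2)N^2}{\delta},
$$

$$
s=\big\lceil n\log_2(1+N^2)+\log(3/\delta)\big\rceil,\qquad d=m+p+(p+2)s,
$$

$$
\varepsilon_0=2\sqrt{ds}\,\eta,\qquad \varepsilon_1=17\sqrt d\,s^2R\,\eta.
$$

We use *anchor* inputs $g_0,\dots,g_p\in\mathcal U$ and coefficients $c_{kl}\in[-1,1]$ satisfying $\sum_l c_{kl}\phi_{k'}(g_l)=\mathbf 1\{k=k'\}$. They always exist (Appendix A) and depend only on $\mu$, so we regard them as given with $\mu$. For the uniform law on the sphere of radius $\sqrt p$, the vertices of a regular simplex can be used.

Draw independent *pasts* $\alpha_1,\dots,\alpha_N\sim\mu^L$, and put $\xi_i=x(\alpha_i)$. Also draw $N$ independent *futures* $(\beta_j,\iota_j)$. The word $\beta_j$ has i.i.d. letters from $\mu$ and a uniform length in $\{0,\dots,L-1\}$, and $\iota_j$ is a uniform output coordinate. Put $o_j=\Phi(\beta_j)^\top C^\top e_{\iota_j}$, and define

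$$
\mathcal X=\Big[\tfrac{\xi_1}{\sqrt1},\dots,\tfrac{\xi_N}{\sqrt N}\Big],\qquad \mathcal X_+=[B,\ \mathcal X,\ A_0\mathcal X,\dots,A_p\mathcal X],
$$

$$
\mathcal O=\Big[\tfrac{o_1^\top}{\sqrt1};\dots;\tfrac{o_N^\top}{\sqrt N}\Big],\qquad \mathcal O_+=[C;\ \mathcal O;\ \mathcal OA_0;\dots;\mathcal OA_p].
$$

These matrices are unknown. We estimate the *past table* $\mathcal O_+\mathcal X$ and the *future table* $\mathcal O\mathcal X_+$. Let $f_j(\omega)=e_{\iota_j}^\top Cx(\omega)$, and let $b_k$ be column $k$ of $B$. By (3.3) and the anchor property,

$$
\begin{aligned}
o_j^\top\xi_i&=f_j(\alpha_i\beta_j)-f_j(\beta_j), & C\xi_i&=Cx(\alpha_i),\\
o_j^\top A_k\xi_i&=\textstyle\sum_lc_{kl}\big(f_j(\alpha_ig_l\beta_j)-f_j(g_l\beta_j)\big),\qquad & o_j^\top b_k&=\textstyle\sum_lc_{kl}f_j(g_l\beta_j).
\end{aligned} \tag{3.4}
$$

An *episode* for a word $\omega$ applies $L$ fresh inputs from $\mu$, then applies $\omega$, and records the next output. Episodes follow one another without any reset. For each pair $(i,j)$ with $ij\le N$, we run

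$$
r_{ij}=\lceil48(p+1)\ell N/(ij)\rceil
$$

episodes for each of the $2p+5$ words $\alpha_i$, $\beta_j$, $\alpha_i\beta_j$, $g_l\beta_j$, and $\alpha_ig_l\beta_j$. We substitute the averaged outputs into (3.4) and divide by $\sqrt{ij}$. The entries $C\xi_i$ use the pair $(i,1)$, and the entries $o_j^\top b_k$ use the pair $(1,j)$. Entries with $ij>N$ are estimated by zero.

### 3.2 Two-Layer Model

The estimator has three steps.

**Selection.** Scan the $N$ columns of the estimated past table. Keep a column if it is farther than $3sR\eta$, in the maximum norm, from every combination of previously kept columns with coefficients in $[-1,1]$. Each test is a linear program. Do the same with the $N$ rows of the estimated future table. Let $X$ consist of the kept columns of $\mathcal X$, and let $O$ consist of the kept rows of $\mathcal O$. Empty matrices are allowed. Set

$$
X_+=[B,X,A_0X,\dots,A_pX],\qquad O_+=[C;O;OA_0;\dots;OA_p].
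$$

The tables contain an estimate $\hat F$ of $O_+X$ and an estimate $M_B$ of $OB$.

**Two-layer fit.** Let $h$ be the smaller of $n$ and the number of kept pasts. We encode the $i$-th kept past by the unit vector $e_i$ and train a linear network of width $h$ to predict what follows it:

$$
(G_1,G_2)\in\arg\min\ \sum_i\|\hat Fe_i-G_2G_1e_i\|^2. \tag{3.5}
$$

A truncated singular value decomposition gives a global minimizer with $G_1G_1^\top=I_h$. Split $G_2=[\hat C;M;M_0;\dots;M_p]$ in the same way as $O_+$, and put $M_+=[M_0,\dots,M_p,M_B]$.

**State update.** For a symmetric $h\times h$ matrix $P$, let $\Psi(P)=\operatorname{diag}(I_{p+1}\otimes P,\ I_p)$. With $\Delta=[M,-M_+]$, find a feasible point within $\varepsilon_1^2$ of the optimum of

$$
\min_{P,Y}\ \operatorname{tr}(\Delta\Omega\Delta^\top)+\frac{\varepsilon_1^2}{4s^3}\operatorname{tr}P\qquad\text{subject to}\qquad\Omega=\begin{bmatrix}P&Y\\Y^\top&\Psi(P)\end{bmatrix}\succeq0. \tag{3.6}
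$$

Return $\hat C$ and $\Theta=[\hat A_0,\dots,\hat A_p,\hat B]:=Y\Psi(P)^\dagger$. The learned model is

$$
\hat x_{t+1}=\Theta\psi_t,\qquad \psi_t=[\phi(u_t)\otimes\hat x_t;\ u_t],\qquad \hat x_0=0. \tag{3.7}
$$

## 4 Main Results

We first state the guarantee in terms of the trajectory length.

**Theorem 1 (Main result).** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. For a suitable $N$, the procedure of Section 3 uses one trajectory of length*

$$
T=\tilde O\!\left(\frac{m\,p^2n^6(m+np)^2\,\kappa^4}{(1-\rho)^8\,\varepsilon^2}\right),
$$

*whose inputs are drawn before any output is seen. It runs in polynomial time and returns a bilinear model of order at most $n$. With probability at least $1-\delta$, this model satisfies $\mathcal E\le\varepsilon$.*

Time is counted in arithmetic operations, with the usual polynomial cost for singular value decompositions and convex programs. The exponent of $\varepsilon$ cannot be improved. Already for $y_{t+1}=bu_t+v_{t+1}$, with $u_t=\pm1$ and standard Gaussian noise, estimating $b$ amounts to estimating a Gaussian mean from $T$ observations.

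The next three subsections develop the steps that lead to Theorem 1. Assumptions 1 and 2 are in force throughout.

### 4.1 Approximation Results

The first step is that every entry of the weighted tables is accurate, although the experiment has length nearly linear in $N$.

**Proposition 1.** *The design has length $T=O(p^2LN\ell^3)$. With probability at least $1-\delta/3$, every entry of both tables is estimated within $\eta$.*

The second step is that the kept pasts and futures also represent those that were never played.

**Proposition 2.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which the following hold.*

1. *All table entries are estimated within $\eta$, and at most $s$ pasts and $s$ futures are kept.*
2. *There is a random vector $a$, determined by the input history of $x_\infty$, such that $\|a\|_{L^2}\le2s^{3/2}$ and $\|q^\top(x_\infty-Xa)\|_{L^2}\le13s^2R\eta$ for every row $q^\top$ of $O_+$.*
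3. *For a fresh copy $o$ of $o_1$, there is a function $b$ of $o$ such that $\|b\|_{L^2}\le2s^{3/2}$ and $\|(o-O^\top b)^\top q\|_{L^2}\le13s^2R\eta$ for every column $q$ of $X_+$.*

Both propositions are proved in Appendix B. The reason for the weights is as follows. A direction that first appears in the $i$-th past is excited with probability about $1/i$. A direction first seen by the $j$-th future is read with probability about $1/j$. Under the test law, past and future are independent, so an error in the corresponding entry counts with weight about $1/(ij)$. The design spends its episodes in this proportion. Playing all $N^2$ pairs would give the same bound at quadratic cost, and hence only the rate $T^{-1/4}$.

### 4.2 Optimization Results

A small one-step residual is not enough, because a fitted recursion may amplify it exponentially. Program (3.6) prevents this by choosing the recursion together with a bound $P$ on its state covariance. Define $S:=XG_1^\top$, which maps hidden activations to true states.

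**Proposition 3.** *On $\mathcal G$, the following hold.*

1. *We have $\|G_2-O_+S\|_F\le\varepsilon_0$ and $\|M_B-OB\|_F\le\varepsilon_0$.*
2. *The optimal value of (3.6) is at most $10\varepsilon_1^2$.*
3. *Under i.i.d. inputs from $\mu$, the model (3.7) satisfies, for every $t$,*
$$\|\hat x_t\|_{L^2}\le8s^{3/2},\qquad\|M\hat x_{t+1}-M_+\psi_t\|_{L^2}\le4\varepsilon_1.$$

The proof is in Appendix C. It uses only the optimality of the two-layer fit. No true Hankel matrix is inverted, which is why no singular value enters the bounds.

### 4.3 Statistical Results

Proposition 3 controls the residual along the kept futures, and Proposition 2 transfers this control to a random future. Summing over time gives the error bound. Let

$$
\varepsilon_N:=400\,\sqrt m\;d\,s^3L^{3/2}R^2/\sqrt N.
$$

**Theorem 2 (Identification error).** *On $\mathcal G$, the returned model satisfies $\mathcal E\le\varepsilon_N$.*

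The proof is in Appendix D. We have $s=\tilde O(n)$, $d=\tilde O(m+np)$, and $L=\tilde O(1/(1-\rho))$. Hence $\varepsilon_N\le\varepsilon$ for some $N=\tilde O\big(mn^6(m+np)^2\kappa^4(1-\rho)^{-7}\varepsilon^{-2}\big)$, and Proposition 1 gives the length stated in Theorem 1. The computation consists of $2N$ linear programs, one singular value decomposition, one semidefinite program, and one pseudoinverse, all of polynomial size. Program (3.6) is strictly feasible at $(P,Y)=(I,0)$, and its trace penalty bounds its sublevel sets. This proves Theorem 1.

### 4.4 Latent Recovery Result

The learned state also has a meaning inside the true system. For fresh i.i.d. inputs, let $\bar x_t=x(u_0,\dots,u_{t-1})$. This is the conditional mean of $x_t$ given the inputs.

**Theorem 3 (Latent state recovery).** *On $\mathcal G$, we have $\|\bar x_t-S\hat x_t\|_Q\le\varepsilon_N$ for all $t$. Suppose in addition that $Q\succeq\lambda I$, $\Sigma\succeq\lambda I$, and $\varepsilon_N\le\lambda/2$. Then $S$ is square and invertible, and*

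$$
\sum_{k=0}^p\|A_k-S\hat A_kS^{-1}\|_F^2\le\frac{4\varepsilon_N^2}{\lambda^2},\qquad\|B-S\hat B\|_F^2\le\frac{\varepsilon_N^2}\lambda,\qquad\|C-\hat CS^{-1}\|_F^2\le\frac{4\varepsilon_N^2}\lambda.
$$

The proof is in Appendix D. The first statement holds for every system, including non-minimal ones. The second involves only the infinite-horizon Gramians. It therefore allows states that can be reached, or observed, only through long words.

### 4.5 Hardness Result

Finally, we explain why the inputs have to be designed. In *learning parity with noise*, there is an unknown set $Z\subseteq\{1,\dots,D\}$. Each example is a uniform $\zeta\in\{\pm1\}^D$ together with the label $\chi_Z(\zeta)=\prod_{i\in Z}\zeta_i$, flipped with probability $1/4$. The task is to find $Z$. It is widely conjectured to require superpolynomial time [BKW03].

**Theorem 4 (Independent inputs).** *Let $p=m=1$, let $\mu$ be uniform on $\{\pm1\}$, and let $w_t=0$ and $v_t\sim\mathcal N(0,1)$. Suppose an algorithm observes a trajectory with i.i.d. inputs from $\mu$ and runs in time $\operatorname{poly}(n,\kappa,1/(1-\rho),1/\varepsilon)$. Suppose also that, for every system satisfying Assumption 2, it achieves $\mathcal E\le\varepsilon$ with probability at least $2/3$. Then parity with noise can be learned in polynomial time.*

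The proof is in Appendix E. Theorem 1 applies to the same systems, input alphabet, and error measure. The only difference is that our training sequence repeats and recombines its segments.

## 5 Conclusion & Discussion

We have shown that the exponential cost of memory in bilinear identification is avoidable. A fixed input made of spliced random segments, followed by a two-layer fit and a convex state update, identifies every uniformly stable system at the parametric rate. With independent binary inputs, the same goal is computationally out of reach under a standard conjecture.

The result has some limits. The polynomial in Theorem 1 is large, we do not claim that its exponents are sharp, and we have not tested the method numerically. The error is an average under $\mu$. Some averaging is necessary, since a system that responds to a single long binary word cannot be distinguished from zero without exponentially many trials.

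Two questions seem natural. The first is whether the hardness persists for continuous input laws, such as the uniform law on an interval. The second is whether the same design can learn the noise covariances. This would make it possible to use past outputs and to compete with the time-varying Kalman filter of the true system.

## A Preliminaries

**Anchors.** Since $\mathbb E[\phi\phi^\top]=I$, the compact set $\phi(\mathcal U)$ spans $\mathbb R^{p+1}$. Choose $g_0,\dots,g_p$ to maximize $|\det[\phi(g_0),\dots,\phi(g_p)]|$. Cramer's rule gives $\phi(u)=\sum_l\theta_l(u)\phi(g_l)$ with $|\theta_l|\le1$ on $\mathcal U$. Multiply by $\phi_k(u)$ and take expectations. This yields the anchor property with $c_{kl}=\mathbb E[\phi_k\theta_l]\in[-1,1]$.

**Norm bounds.** Summing a geometric series shows that $\|\Phi(\omega')x(\omega)\|\le R\rho^{|\omega'|}$ for all words $\omega,\omega'$. Also, $A_k=\mathbb E[\phi_k(u)A(u)]$, $b_k=\mathbb E[\phi_k(u)Bu]$, and $\mathbb E|\phi_k|\le1$. It follows that all rows of $\mathcal O_+$ and all columns of $\mathcal X_+$ have norm at most $R$, and that

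$$
\|\xi_i\|,\ \ \|o_j\|,\ \ |o_j^\top\xi_i|,\ \ |o_j^\top A_k\xi_i|\ \le R. \tag{A.1}
$$

The choice of parameters gives

$$
R^2\rho^L\le\frac{\eta}{4(p+1)},\qquad 17s^{3/2}\varepsilon_0\le2\varepsilon_1. \tag{A.2}
$$

**Covering.** Say that a list $z_1,\dots,z_k\in\mathbb R^n$ *covers* $z$ if $z^\top V^{-1}z\le1$, where $V=\eta^2I+\sum_iz_iz_i^\top$. Extending the list preserves this property.

**Lemma 1.** *If a list covers $z$, then $z=\sum_i\theta_iz_i+r$ with $\|\theta\|\le1$ and $\|r\|\le\eta$. If a list consists of $k\le N$ vectors of norm at most $R$, none covered by its predecessors, then $k\le n\log_2(1+N^2)$.*

*Proof.* Take $\theta_i=z_i^\top V^{-1}z$ and $r=\eta^2V^{-1}z$. Then $\|\theta\|^2+\|r\|^2/\eta^2=z^\top V^{-1}z\le1$. For the second claim, appending an uncovered vector multiplies $\det V$ by $1+z^\top V^{-1}z>2$. The determinant starts at $\eta^{2n}$, and $V\preceq(\eta^2+NR^2)I=\eta^2(1+N^2)I$. ∎

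## B Approximation (Proofs of Propositions 1 and 2)

### B.1 Proof of Proposition 1

Each episode has length at most $3L$. Since $\sum_{ij\le N}1/(ij)\le(1+\log N)^2$, the total length is $O(p^2LN\ell^3)$.

If $ij>N$, then by (A.1) the weighted entry has magnitude at most $R/\sqrt{ij}\le\eta$. The estimate zero is therefore accurate.

Now let $ij\le N$, and condition on the sampled pasts and futures. Before division by $\sqrt{ij}$, an estimate is a linear combination of scalar outputs recorded at distinct times. Its coefficient sequence $\gamma=(\gamma_t)$ satisfies

$$
\|\gamma\|_1\le2(p+1),\qquad\|\gamma\|^2\le2(p+1)/r_{ij}.
$$

The output of an episode for $\omega$ differs from $Cx(\omega)$ by three terms.

1. Inputs applied before the episode contribute at most $R\rho^L$. By (A.2), their total effect on the estimate is at most $\eta/2$.
2. The fresh word $\omega'$ that opens the episode contributes $C\Phi(\omega)x(\omega')$. These terms are centered, bounded by $R$, and independent across episodes. By Hoeffding's lemma, their combination is sub-Gaussian with proxy $R^2\|\gamma\|^2$.
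3. Given all inputs, the noise enters linearly. The coefficient of $w_\tau$ has norm at most $\sum_{t>\tau}|\gamma_t|\kappa\rho^{t-\tau-1}$. By Young's convolution inequality, the squares of these norms sum to at most $R^2\|\gamma\|^2$. Including $v_t$, this part is conditionally sub-Gaussian with proxy $2R^2\|\gamma\|^2$.

The last two parts together have proxy at most $6R^2(p+1)/r_{ij}$. With probability at least $1-2e^{-\ell}$, their sum has magnitude at most

$$
R\sqrt{12(p+1)\ell/r_{ij}}\le\tfrac12\eta\sqrt{ij}.
$$

After division by $\sqrt{ij}$, the total error is at most $\eta$. There are at most $(m+2p+2)N^2$ entries, and a union bound finishes the proof. ∎

### B.2 Supporting Results

The first lemma shows that a weighted sample represents a fresh draw with small coefficients.

**Lemma 2 (Weighted sample).** *Let $z_1,\dots,z_N,z$ be i.i.d. vectors in $\mathbb R^n$ of norm at most $R$, and let $\mathcal Z=[z_1/\sqrt1,\dots,z_N/\sqrt N]$. With probability at least $1-\delta/3$ over $z_1,\dots,z_N$, there is a function $\tilde a$ of $z$ such that*

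$$
\mathbb E_z\|\tilde a\|_1^2\le4s^2,\qquad\mathbb E_z\|z-\mathcal Z\tilde a\|^2\le4s^2\eta^2.
$$

*Proof.* Scan $z_1,\dots,z_N$, and mark a vector if the previously marked ones do not cover it. Let $J_i$ be the indicator that $z_i$ is marked. By Lemma 1, $\sum_iJ_i\le n\log_2(1+N^2)$.

Let $\pi_i$ be the probability that a fresh $z$ is not covered by the vectors marked up to step $i$. This sequence is non-increasing, and $J_i$ has conditional mean $\pi_{i-1}$. Hence $\mathbb E[e^{-J_i}\mid z_1,\dots,z_{i-1}]\le e^{-\pi_{i-1}/2}$, so $\exp\big(\sum_{i=1}^N(\pi_{i-1}/2-J_i)\big)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/3$,

$$
\sum_{i=0}^{N-1}\pi_i\le2s,\qquad\text{and therefore}\qquad\pi_N\le2s/N.
$$

Fix such a sample. Let $\tau\in\{0,\dots,N,\infty\}$ be the first step at which $z$ is covered. If $\tau\le N$, take the coefficients $\theta_i$ from Lemma 1 and set $\tilde a_i=\sqrt i\,\theta_i$. At most $s$ of them are nonzero, and their indices are at most $\tau$. Thus $\|\tilde a\|_1^2\le s\tau$ and $\|z-\mathcal Z\tilde a\|\le\eta$. If $\tau=\infty$, set $\tilde a=0$. Then

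$$
\mathbb E\|\tilde a\|_1^2\le s\,\mathbb E\min(\tau,N)=s\sum_{i<N}\pi_i\le2s^2,
$$

$$
\mathbb E\|z-\mathcal Z\tilde a\|^2\le\eta^2+R^2\pi_N\le3s\eta^2. \qquad ∎
$$

The second lemma analyzes the selection step, which sees only a noisy table.

**Lemma 3 (Selection).** *Suppose the rows of $U$ and the columns of $\mathcal Z\in\mathbb R^{n\times N}$ have norm at most $R$. Apply the column selection rule to a matrix whose entries are within $\eta$ of those of $U\mathcal Z$. Then at most $s$ columns are kept. If $\mathcal Z'$ consists of the kept columns of $\mathcal Z$, there is a matrix $W$ with entries in $[-1,1]$ such that every entry of $U(\mathcal Z-\mathcal Z'W)$ has magnitude at most $5sR\eta$.*

*Proof.* Suppose at most $s$ columns have been kept so far, and that they cover the current column of $\mathcal Z$. The coefficients from Lemma 1 reproduce the current noisy column with maximum error at most $\eta+s\eta+R\eta\le3sR\eta$. So this column is discarded. If $s+1$ columns were kept, none of the first $s+1$ would be covered by its predecessors, which contradicts Lemma 1.

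For a kept column, let the corresponding column of $W$ be a unit vector. For a discarded column, use the coefficients that caused it to be discarded, padded with zeros. Passing from noisy to true entries adds at most $(s+1)\eta$ to the error $3sR\eta$. ∎

### B.3 Finalizing the Proof of Proposition 2

Let $\mathcal G$ be the intersection of the event in Proposition 1 with the events in Lemma 2 for $(\xi_i)$ and for $(o_j)$. Then $\mathbb P(\mathcal G)\ge1-\delta$. Part 1 follows from Lemma 3, applied with $(U,\mathcal Z)=(\mathcal O_+,\mathcal X)$ and with $(U,\mathcal Z)=(\mathcal X_+^\top,\mathcal O^\top)$.

For part 2, let $\alpha$ consist of the last $L$ inputs in the history of $x_\infty$. Then $z=x(\alpha)$ is a fresh copy of $\xi_1$, and $\|x_\infty-z\|\le R\rho^L\le\eta$. Put $a=W\tilde a$. Since $\|a\|\le\sqrt s\,\|\tilde a\|_1$, we have $\|a\|_{L^2}\le2s^{3/2}$. For any row $q^\top$ of $\mathcal O_+$,

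$$
q^\top(x_\infty-Xa)=q^\top(x_\infty-z)+q^\top(z-\mathcal X\tilde a)+q^\top(\mathcal X-XW)\tilde a.
$$

The three terms have $L^2$ norms at most $R\eta$, $2sR\eta$, and $10s^2R\eta$. Their sum is at most $13s^2R\eta$. Part 3 follows from the same argument for the transposed future table, where the first term is absent. ∎

## C Optimization (Proof of Proposition 3)

**Part 1.** The matrix $F=O_+X$ has at most $d$ rows and $s$ columns, so $\|\hat F-F\|_F\le\sqrt{ds}\,\eta$. Its rank is at most $h$, so it is a competitor in (3.5). Optimality and the triangle inequality give

$$
\|G_2G_1-F\|_F\le2\|\hat F-F\|_F\le\varepsilon_0. \tag{C.1}
$$

Multiplying on the right by $G_1^\top$ gives $\|G_2-O_+S\|_F\le\varepsilon_0$. Also, $\|M_B-OB\|_F\le\sqrt{ps}\,\eta\le\varepsilon_0$.

**Part 2.** Write $x=x_\infty$, and take $a$ from Proposition 2. We have $O_+x-G_2G_1a=O_+(x-Xa)+(F-G_2G_1)a$. By (C.1),

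$$
\|O_+x-G_2G_1a\|_{L^2}\le13\sqrt d\,s^2R\eta+2s^{3/2}\varepsilon_0\le\varepsilon_1.
$$

Project every coordinate, in $L^2$, onto the span of the coordinates of $x$. This projection fixes $O_+x$, sends $G_1a$ to $Kx$ for some matrix $K$, and does not increase norms. Hence

$$
\|Kx\|_{L^2}\le2s^{3/2},\qquad\|(O_+-G_2K)x\|_{L^2}\le\varepsilon_1. \tag{C.2}
$$

Let $u\sim\mu$ be independent of $x$, and put $x'=A(u)x+Bu$. Then $x'$ has the same law as $x$. Set $\psi=[\phi(u)\otimes Kx;\ u]$ and $P_*=K\Sigma K^\top$. Because $\mathbb Ex=0$ and $\mathbb E[\phi\phi^\top]=I$, the second moment of $\psi$ is $\Psi(P_*)$. The second moment matrix of $[Kx';\psi]$ is therefore feasible for (3.6).

At this point, the first term of the objective is the squared $L^2$ norm of

$$
MKx'-M_+\psi=(MK-O)x'+\sum_{k=0}^p\phi_k(u)(OA_k-M_kK)x+(OB-M_B)u.
$$

By (C.2) and the orthonormality of the $\phi_k$, this norm is at most $\varepsilon_1+\varepsilon_1+\varepsilon_0\le3\varepsilon_1$. Since $\operatorname{tr}P_*\le4s^3$, the objective is at most $10\varepsilon_1^2$.

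**Part 3.** The computed point has objective at most $11\varepsilon_1^2\le16\varepsilon_1^2$. Both terms of the objective are nonnegative, so $\operatorname{tr}P\le64s^3$. Write $\Psi=\Psi(P)$. Since $\Omega\succeq0$, the Schur complement criterion gives $Y=\Theta\Psi$ and $P\succeq\Theta\Psi\Theta^\top$. Thus $\Omega\succeq[\Theta;I]\,\Psi\,[\Theta;I]^\top$, which implies

$$
\|(M\Theta-M_+)\Psi^{1/2}\|_F\le4\varepsilon_1. \tag{C.3}
$$

In (3.7), $\mathbb E\hat x_{t+1}=\hat A_0\mathbb E\hat x_t$, so $\mathbb E\hat x_t=0$ for all $t$. With $P_t=\mathbb E[\hat x_t\hat x_t^\top]$, it follows that

$$
\mathbb E[\psi_t\psi_t^\top]=\Psi(P_t),\qquad P_{t+1}=\Theta\Psi(P_t)\Theta^\top.
$$

This recursion preserves the semidefinite order and starts at $P_0=0$. By induction, $P_t\preceq P_{t+1}\preceq P$. The first bound follows from $\operatorname{tr}P\le64s^3$. The second follows from $\Psi(P_t)\preceq\Psi$ and (C.3). ∎

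## D Identification and Latent Recovery (Proofs of Theorems 2 and 3)

We work on $\mathcal G$, with fresh i.i.d. inputs. Define the one-step defect

$$
r_t:=A(u_t)S\hat x_t+Bu_t-S\hat x_{t+1}.
$$

### D.1 The One-Step Defect

**Lemma 4.** *For all $t$, we have $\eta\|r_t\|_{L^2}\le\sqrt d\,s\,\varepsilon_1$ and $\|r_t\|_Q\le21\sqrt{mLd}\,s\,\varepsilon_1$.*

*Proof.* Since $S=XG_1^\top$, we can write $r_t=X_+\gamma_t$, where

$$
\gamma_t=[u_t;\ -G_1^\top\hat x_{t+1};\ \phi(u_t)\otimes G_1^\top\hat x_t].
$$

Proposition 3 gives $\|\gamma_t\|_{L^2}^2\le p+64(p+2)s^3\le64ds^2$. The matrix $X_+$ has at most $d$ columns, each of norm at most $R$. So $\|r_t\|_{L^2}\le8dsR$, and the first claim follows from the definition of $\varepsilon_1$.

Next we bound the defect along the kept futures. We have

$$
Or_t=(M_+\psi_t-M\hat x_{t+1})+\sum_k\phi_k(u_t)(OA_kS-M_k)\hat x_t+(OB-M_B)u_t-(OS-M)\hat x_{t+1}.
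$$

By Proposition 3 and (A.2),

$$
\|Or_t\|_{L^2}\le4\varepsilon_1+8s^{3/2}\varepsilon_0+\varepsilon_0+8s^{3/2}\varepsilon_0\le6\varepsilon_1.
$$

Now take $(o,b)$ from Proposition 2, independent of the inputs. Then

$$
o^\top r_t=b^\top Or_t+(o-O^\top b)^\top X_+\gamma_t.
$$

Proposition 2 gives $\|X_+^\top(o-O^\top b)\|_{L^2}\le13\sqrt d\,s^2R\eta\le\varepsilon_1$. By the Cauchy-Schwarz inequality, independence, and $s\le d$,

$$
\|o^\top r_t\|_{L^2}\le2s^{3/2}\cdot6\varepsilon_1+\varepsilon_1\cdot8\sqrt d\,s\le20\sqrt d\,s\,\varepsilon_1.
$$

Finally, $mL\,\mathbb E[oo^\top]$ is the sum of the first $L$ terms of the series for $Q$. The remaining terms have total norm at most $R^2\rho^{2L}\le\eta^2$. Therefore

$$
\|r_t\|_Q\le\sqrt{mL}\,\|o^\top r_t\|_{L^2}+\eta\|r_t\|_{L^2}\le21\sqrt{mLd}\,s\,\varepsilon_1. \qquad ∎
$$

### D.2 Finalizing the Proof of Theorem 2

The state error $\tilde x_t=\bar x_t-S\hat x_t$ satisfies $\tilde x_0=0$ and $\tilde x_{t+1}=A(u_t)\tilde x_t+r_t$. Hence

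$$
\tilde x_t=\sum_{k=0}^{t-1}A(u_{t-1})\cdots A(u_{t-k})\,r_{t-k-1}.
$$

In each summand, the matrix product is independent of the defect. Since $Q=C^\top C+\mathbb E[A(u)^\top QA(u)]$, the $k$-th summand has $Q$-norm at most $\|r_{t-k-1}\|_Q$. By the series for $Q$ and Assumption 2, its $Q$-norm is also at most $R\rho^k\|r_{t-k-1}\|_{L^2}$.

Use the first bound for $k<L$ and the second for $k\ge L$. Since $\sum_{k\ge L}R\rho^k\le R^2\rho^L\le\eta$, Lemma 4 gives

$$
\|\tilde x_t\|_Q\le22L^{3/2}\sqrt{md}\,s\,\varepsilon_1\le\varepsilon_N. \tag{D.1}
$$

By Proposition 3 and (A.2),

$$
\|(CS-\hat C)\hat x_t\|_{L^2}\le8s^{3/2}\varepsilon_0\le\varepsilon_1. \tag{D.2}
$$

Because $C^\top C\preceq Q$, these two bounds imply

$$
\|C\bar x_t-\hat C\hat x_t\|_{L^2}\le23L^{3/2}\sqrt{md}\,s\,\varepsilon_1\le\varepsilon_N.
$$

Expand both outputs in the monomials $\phi_{k_1}(u_{t-1})\cdots\phi_{k_j}(u_{t-j})\,\phi_k(u_{t-j-1})$, where $j<t$ and $k\ge1$. These monomials are orthonormal, and their coefficients are the columns of the Markov parameters. So $\|C\bar x_t-\hat C\hat x_t\|_{L^2}^2$ equals the part of (3.2) with $j<t$. Letting $t\to\infty$ proves $\mathcal E\le\varepsilon_N$. ∎

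### D.3 Finalizing the Proof of Theorem 3

The first claim is (D.1). For the second, recall from Appendix C that $P_t$ is increasing and bounded, so it has a limit $P_\infty$. By (D.1), $\|\tilde x_t\|_{L^2}\le\varepsilon_N/\sqrt\lambda\le\sqrt\lambda/2$. The covariance of $\bar x_t$ tends to $\Sigma\succeq\lambda I$. The triangle inequality, applied in each direction, therefore gives

$$
SP_\infty S^\top\succeq(\lambda/4)I. \tag{D.3}
$$

Since $S$ has $n$ rows and $h\le n$ columns, it is square and invertible.

We can write $r_t=\sum_k\phi_k(u_t)(A_kS-S\hat A_k)\hat x_t+(B-S\hat B)u_t$, and these terms are uncorrelated. Lemma 4 and the limit $t\to\infty$ give

$$
\sum_k\big\|(A_k-S\hat A_kS^{-1})SP_\infty^{1/2}\big\|_F^2+\|B-S\hat B\|_F^2\le\varepsilon_N^2/\lambda.
$$

Similarly, (D.2) gives $\|(C-\hat CS^{-1})SP_\infty^{1/2}\|_F\le\varepsilon_N$. Combining these with (D.3) proves the three bounds. ∎

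## E Hardness (Proof of Theorem 4)

Let $D\ge2$, $k=\lceil\log_2(4D)\rceil$, and $\gamma=1/(4D)$. A *marker* ends at time $t$ if $u_{t-k+1}=\dots=u_t=1$. Call $\zeta\in\{\pm1\}^D$ *admissible* if $\zeta_1=-1$ and $\zeta$ has no $k$ consecutive entries equal to $1$. Equivalently, when $\zeta$ directly follows a marker, no further marker ends inside $\zeta$. By a union bound, at least $3/4$ of the vectors with $\zeta_1=-1$ are admissible.

**The system.** Consider a branching program with layers $0,\dots,k+D$ that reads one input per layer.

- Layers $0,\dots,k$ have one node each. The first $k$ transitions check that the input equals $1$.
- The next transition checks that the input equals $-1$.
- Each layer after layer $k$ has $k$ nodes, which record the length of the current run of ones. The transitions check that this length stays below $k$.

A transition that fails a check has weight zero. For $i\in Z$, a successful transition into layer $k+i$ has weight equal to the input it reads. All other successful transitions have weight one. No transition leaves the last layer.

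Let $\rho=1-1/(k+D)$, and let $A(\pm1)$ be $\rho$ times the two transition matrices. This determines $A_0$ and $A_1$, with $n=k+1+kD$. In any product of the transition matrices, each column has at most one nonzero entry, which is $\pm1$. Thus the stability bound holds with $\kappa=\sqrt n$.

Let $B$ be the indicator of the start node, and let $C$ be $\gamma\rho^{-(k+D)}$ times the indicator of the last layer. Since $\rho^{k+D}\ge1/4$, we have $\|C\|\le\sqrt k/D\le1$. So Assumption 2 holds. For $t\ge k+D$, write $\zeta=(u_{t-D+1},\dots,u_t)$. Then

$$
y_{t+1}=\gamma\,u_{t-D-k}\,\chi_Z(\zeta)\,\mathbf 1\{\text{a marker ends at }t-D\text{ and }\zeta\text{ is admissible}\}+v_{t+1}. \tag{E.1}
$$

Earlier outputs are pure noise.

**Simulating a trajectory.** Whenever a marker ends, request a new parity example and start using its coordinates as inputs, abandoning any unfinished example. When no example is in progress, use fair coins. Every input is a fresh uniform sign, so the input sequence is i.i.d. Whenever the indicator in (E.1) equals one, $\zeta$ is a complete example. We then hold its label $\sigma$, which has conditional mean $\chi_Z(\zeta)/2$. Different such times use different examples.

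At these times, draw $\tau$ as the absolute value of an $\mathcal N(\gamma,1)$ variable. Output $\pm\tau$, where the sign has mean $2\sigma u_{t-D-k}\tanh(\gamma\tau)$, clipped to $[-1,1]$. At all other times, output a standard Gaussian.

For $c=\pm1$, the sign of an $\mathcal N(c\gamma,1)$ variable, given its absolute value $\tau$, has mean $c\tanh(\gamma\tau)$. The simulation therefore matches (E.1) unless clipping occurs. Clipping requires $\tau>2D$, which has probability $e^{-\Omega(D^2)}$. A simulated trajectory of polynomial length is thus within $o(1)$ of a true one in total variation.

**Recovering the parity.** Run the assumed algorithm with $\varepsilon=D^{-3}$, and suppose it succeeds. By the expansion at the end of Appendix D.2, its model has mean square error at most $\varepsilon^2$ for the noise-free output at time $k+D+1$. At that time, the indicator in (E.1) equals one with probability at least $2^{-k}\cdot\frac38\ge\frac3{64D}$. Conditioned on this event, $\zeta$ is uniform over the admissible vectors. By Markov's inequality, the sign of the model's output times $u_0$ then differs from $\chi_Z(\zeta)$ with probability at most $64D\varepsilon^2/(3\gamma^2)=O(D^{-3})$.

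Use the model to label $3D$ independent admissible vectors in this way. All labels are correct with probability $1-o(1)$. Any other parity agrees with $\chi_Z$ on at most half of the vectors with $\zeta_1=-1$, and hence on at most $2/3$ of the admissible vectors. The probability that some other parity agrees with $\chi_Z$ on all the sampled vectors is at most $2^D(2/3)^{3D}=o(1)$. Gaussian elimination over $\mathbb F_2$ therefore returns $Z$. The whole reduction takes time $\operatorname{poly}(D)$ and succeeds with probability $2/3-o(1)$. ∎
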